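# On the Splitting of DC Functions into Sums of Strongly Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A difference of convex (DC) function whose concave part has a Lipschitz gradient is the sum of a strongly quasiconvex function and a smooth one. We ask what remains true, on a closed ball of $\mathbb R^n$, when the concave part is arbitrary. We allow several strongly quasiconvex terms, or a series of them with summable supremum norms. For $n=1$, one term suffices. For $n=2$, a series always suffices, but finitely many terms may not, however slightly the Lipschitz condition on the gradient is weakened. For $n\ge3$, even a series of merely quasiconvex terms fails, for a concave function with a Hölder continuous gradient. The planar result rests on an estimate for the Radon transform of a convex function. The counterexample in dimension three is built from a random family of discs tangent to the standard contact structure.

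**Keywords:** Nonconvex optimization; DC programming; Strongly quasiconvex functions; Radon transform; Convex discrepancy

## 1 Introduction

Let $h_c,f_c:\mathbb R^n\to\mathbb R$ be convex and let $D$ be the closed unit ball. We consider the DC problem

$$\min_{x\in D}\ F(x):=h_c(x)-f_c(x). \tag{1.1}$$

Lara and Yen [10] developed optimality conditions and a proximal gradient method for objectives $h+f$, where $h$ is strongly quasiconvex in the sense of Polyak [14] and $f$ has a Lipschitz gradient. They observe in [10, Remark 3.1] that DC functions have this form when $\nabla f_c$ is Lipschitz.

Their reduction produces a strongly convex $h$, so it does not exploit quasiconvexity. A strongly quasiconvex function can have concave kinks, as $2\|x\|^2-\big|\|x\|^2-\tfrac14\big|$ shows. One may therefore hope to remove the smoothness of $f_c$ by moving its singularities into quasiconvex terms. This leads to our question: *can every DC function be written as*

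$$F=f+\sum_{i}h_i\quad\text{on }D, \tag{1.2}$$

*with $\nabla f$ Lipschitz and every $h_i$ strongly quasiconvex, and how many terms are needed?*

The decompositions known to us require smoothness or allow signs. Pedramfar, Khanna, Quinn and Aggarwal [13, Section 5.5.2] write a smooth function on a cube, with Hessian bounded below, as a convex function plus $n$ quasiconvex quadratics. Radon inversion represents sufficiently smooth functions as integrals of characteristic functions of half-spaces, which are quasiconvex with either sign [9]. In the plane, the Sobolev regularity $H^{3/2}$ is enough for this [11], but already $|x_1|$ lacks it. The variation of Pausinger and Svane [12] (see also [1]) uses *signed* combinations of characteristic functions of convex sets. With signs our question would be trivial, since $f_c$ is quasiconvex. Finally, the theory of Debreu and Koopmans [5] concerns the converse matter of when a separable sum is quasiconvex.

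**Our contribution:** We answer the question in every dimension. The terms in (1.2) are always bounded, and series are required to satisfy $\sum_i\sup_D|h_i|<+\infty$.

- If $n=1$, one term suffices (Proposition 3.1).
- If $n=2$, countably many terms suffice (Theorem 3.1).
- If $n\ge2$, finitely many terms do not suffice. This remains so when $\nabla f_c$ is required to have any prescribed concave modulus of continuity $\omega$ with $\omega(r)/r\to+\infty$ as $r\downarrow0$ (Theorem 3.2).
- If $n\ge3$, countably many terms do not suffice, even when $\nabla f_c$ is Hölder continuous on $D$. For our example, an approximation within a small $\varepsilon$ forces the Lipschitz constant of $\nabla f$ plus the total size of the terms to be at least a multiple of $\varepsilon^{-1/200}$ (Theorem 3.3).

Both negative results hold for arbitrary bounded quasiconvex terms. The last one is our main result. Its proof uses two known geometric ideas. A smooth strictly convex surface meets the standard contact structure of $\mathbb R^3$ nondegenerately [6, Lemma 6.2]. On the other hand, a multiscale construction can make a fairly smooth surface tangent to that structure on a large set [2, 3]. We prove the quantitative statements that we need.

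Section 2 fixes the notation and recalls the classical tools. Section 3 contains the four results, and Section 4 gives consequences for DC programming, expected losses and discrepancy.

## 2 Preliminaries and Basic Definitions

We write $B(x,r)$ for the open Euclidean ball, $\mathbf 1_K$ for the characteristic function of a set $K$, and $\|g\|_D:=\sup_D|g|$. The sublevel sets of $h:D\to\mathbb R$ are $S_\lambda(h):=\{x\in D:h(x)\le\lambda\}$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on the dimension. We write $a\asymp b$ when $a\lesssim b\lesssim a$.

A function $h:D\to\mathbb R$ is *strongly quasiconvex* with modulus $\gamma>0$ if

$$h(\lambda y+(1-\lambda)x)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2 \tag{2.1}$$

for all $x,y\in D$ and $\lambda\in[0,1]$. It is *quasiconvex* if (2.1) holds with $\gamma=0$, that is, if its sublevel sets are convex. A function is *$L$-smooth* if it is differentiable with an $L$-Lipschitz gradient.

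Segments in $D$ have length at most $2$. Hence (2.1) holds on a segment along which $h$ is monotone with all slopes at least $\gamma$ in absolute value.

We use three classical facts.

(P1) *Brunn's principle* [7]. If $G\subseteq\mathbb R^q\times\mathbb R$ is bounded and convex, and $m(t)$ is the volume of its section at height $t$, then $m^{1/q}$ is concave on the interval where the sections are nonempty.

(P2) *Radon inversion* [8]. For $u\in C_c^\infty(\mathbb R^2)$, let $\mathcal Ru(\theta,t):=\int u(t\theta+r\theta^\perp)\,dr$. Then
$$u(x)=\int_{S^1}p_\theta(\langle\theta,x\rangle)\,d\theta,\qquad p_\theta(t):=\frac1{8\pi^2}\int_{\mathbb R}|r|\,\hat u(r\theta)e^{irt}\,dr.$$
The function $p_\theta(t)$ is real and smooth in $(\theta,t)$, and $p_\theta'$ is a constant multiple of the Hilbert transform of $\partial_t^2\mathcal Ru(\theta,\cdot)$. The Hilbert transform is bounded on $L^{4/3}(\mathbb R)$ by the theorem of M. Riesz [15], so

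$$\int_{S^1}\int_{-1}^1|p_\theta'(t)|\,dt\,d\theta\lesssim\|\partial_t^2\mathcal Ru\|_{L^{4/3}(S^1\times\mathbb R)}. \tag{2.2}$$

(P3) If $X$ is a sum of independent random variables with values in $\{0,1\}$, then $\mathbb Ee^X\le e^{2\mathbb EX}$. Hence $\mathbb P(X\ge2\mathbb EX+t)\le e^{-t}$.

For background on strong quasiconvexity we refer to [16].

## 3 Splitting of DC Functions

A *splitting* of $F$ is a representation (1.2), with finitely or countably many terms, under the following assumptions:

(A1) Each $h_i:D\to\mathbb R$ is bounded and quasiconvex.

(A2) $f$ is $L$-smooth on $D$ for some $L>0$.

(A3) $\sum_i\|h_i\|_D<+\infty$.

The splitting is *strong* if each $h_i$ is also continuous and strongly quasiconvex, with a modulus that may depend on $i$.

**Remark 3.1.** (i) In a finite representation of a continuous $F$, real-valued lower semicontinuous terms are automatically bounded. Each is bounded below, and their sum is bounded.

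(ii) If (A3) were replaced by uniform convergence, every continuous function would split. Indeed, expand it as a series of polynomials with summable norms. Each polynomial is a finite sum of monotone functions of linear forms. Replacing each such finite sum by many repetitions of a small multiple of it gives a uniformly convergent series.

### 3.1 Dimensions One and Two

**Proposition 3.1.** *If $n=1$, every DC function has a strong splitting with one term.*

*Proof.* Let $G$ be a Lipschitz constant of $F$ on $D$. All slopes of $h(x):=F(x)+(G+1)x$ are at least $1$, so we may take $f(x):=-(G+1)x$. $\square$

In the plane, our terms will be of the following kind.

**Lemma 3.1.** *Let $\|\theta\|=1$ and let $q\in C^2(\mathbb R)$ satisfy $q'>0$ on $[-1,1]$. For all small $\epsilon>0$, the function $h(x):=q(\langle\theta,x\rangle)+\epsilon\|x\|^2$ is strongly quasiconvex on $D$ with modulus $\epsilon$.*

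*Proof.* Choose $c_1,c_2>0$ with $q'\ge c_1$ and $|q''|\le c_2$ on $[-1,1]$. Consider a segment in $D$ with unit direction $e$. If $\langle\theta,e\rangle^2\le\epsilon/c_2$, the second derivative of $h$ along it is at least $\epsilon$. Otherwise, the first derivative has constant sign and absolute value at least $c_1\sqrt{\epsilon/c_2}-2\epsilon\ge\epsilon$. In both cases (2.1) holds. $\square$

The next estimate needs only a lower bound on the Hessian.

**Lemma 3.2.** *Let $u\in C_c^\infty(\mathbb R^2)$ be supported in $B(0,3)$, with $\nabla^2u\succeq-AI$ and $A>0$. Then $\|\partial_t^2\mathcal Ru\|_{L^{4/3}(S^1\times\mathbb R)}\lesssim A$.*

*Proof.* Set $H:=\nabla^2u+AI\succeq0$ on $B(0,3)$ and $H:=0$ elsewhere. Let $\Gamma:=\mathcal R(\operatorname{tr}H)$. Since $\partial_t^2\mathcal Ru=\mathcal R(\Delta u)$, we have $|\partial_t^2\mathcal Ru|\le\Gamma+12A$, and $\partial_t^2\mathcal Ru$ vanishes for $|t|\ge3$. Compact support of $u$ gives

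$$\int_{\mathbb R^2}\operatorname{tr}H=18\pi A,\qquad\int_{\mathbb R}\langle H(t\theta+r\theta^\perp)\theta^\perp,\theta^\perp\rangle\,dr\le6A .$$

Let $e(x)$ be a measurable choice of unit eigenvector for the largest eigenvalue of $H(x)$, and let $\epsilon\in\,]0,1[$. Where $|\langle e,\theta^\perp\rangle|\ge\epsilon$, we have $\operatorname{tr}H\le2\epsilon^{-2}\langle H\theta^\perp,\theta^\perp\rangle$. Thus
$$\Gamma\le12A\epsilon^{-2}+\Gamma_\epsilon,$$
where $\Gamma_\epsilon(\theta,t)$ is the integral of $\operatorname{tr}H$ over the part of the line on which $|\langle e,\theta^\perp\rangle|<\epsilon$.

For fixed $x$, the last condition holds on a set of directions of measure $\lesssim\epsilon$. By Fubini's theorem, $\iint\Gamma_\epsilon\lesssim A\epsilon$. Hence $\{\Gamma>24A\epsilon^{-2}\}$ has measure $\lesssim\epsilon^3$. This is a weak $L^{3/2}$ bound for $\Gamma/A$ on $S^1\times[-3,3]$, and it implies the $L^{4/3}$ bound. $\square$

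Our first main result is the following. The normalization $f_c(0)=0$ only changes $f$ by a constant.

**Theorem 3.1.** *Let $h_c,f_c:\mathbb R^2\to\mathbb R$ be convex with $f_c(0)=0$. Let $G>0$ be a Lipschitz constant of $f_c$ on $B(0,2)$, and let $\eta>0$. Then there is a strong splitting*
$$h_c-f_c=f+h_0+\sum_{i\ge1}h_i$$
*in which $h_0=h_c+\epsilon_0\|\cdot\|^2$ with $0<\epsilon_0\le\eta$, the $h_i$ with $i\ge1$ are of class $C^\infty$, and*

$$\|f\|_{C^2(D)}\le\eta,\qquad\sum_{i\ge1}\|h_i\|_D\lesssim G .$$

*Proof.* Fix $\zeta\in C_c^\infty(B(0,2))$ with $0\le\zeta\le1$ and $\zeta=1$ on $D$, and put $v:=\zeta f_c$. By the product rule, $\nabla^2v\succeq-CG\,I$ in the sense of distributions. The same bound holds for the radial mollifications $v_\epsilon$, $0<\epsilon<1$.

By Lemma 3.2 and weak compactness, $\partial_t^2\mathcal Rv$ lies in $L^{4/3}$ with norm $\lesssim G$. Moreover, $\partial_t^2\mathcal Rv_\epsilon$ is its convolution in $t$ with an approximate identity independent of $\theta$, and so converges to it in $L^{4/3}$. Telescoping along a rapidly decreasing sequence of values of $\epsilon$, we obtain $u_j\in C_c^\infty(\mathbb R^2)$ with

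$$-f_c=\sum_{j\ge1}\big(u_j-u_j(0)\big)\ \text{ on }D,\qquad\sum_{j\ge1}\|\partial_t^2\mathcal Ru_j\|_{L^{4/3}}\lesssim G .$$

Fix $j$ and apply (P2) to $u_j$. The Riemann sums of the integral over $S^1$ converge in $C^2(D)$. Hence $u_j-u_j(0)$ is a finite sum $\sum_lq_l(\langle\theta_l,\cdot\rangle)$ plus a remainder that is as small as we wish in $C^2(D)$. Here the $q_l$ are smooth, $q_l(0)=0$, and by (2.2)

$$\sum_l\int_{-1}^1|q_l'|\lesssim\|\partial_t^2\mathcal Ru_j\|_{L^{4/3}}+2^{-j}G .$$

For $\sigma>0$, write $q_l(t)=q_l^+(t)+q_l^-(-t)$, where $q_l^\pm(0)=0$ and
$$(q_l^\pm)'(\pm t)=\tfrac12\Big(\sqrt{q_l'(t)^2+\sigma^2}\pm q_l'(t)\Big)>0.$$
The supremum norms of $q_l^+$ and $q_l^-$ on $[-1,1]$ add up to at most $\int_{-1}^1|q_l'|+2\sigma$.

Add a small multiple of $\|\cdot\|^2$ to each function $q_l^\pm(\langle\pm\theta_l,\cdot\rangle)$, and subtract it from the remainder. By Lemma 3.1 the resulting terms are strongly quasiconvex. With all the parameters small enough, their norms add up to $\lesssim\|\partial_t^2\mathcal Ru_j\|_{L^{4/3}}+2^{-j}G$, and the remainder $e_j$ satisfies $\|e_j\|_{C^2(D)}\le2^{-j-1}\eta$. It remains to collect the terms over all $j$ and to set $f:=\sum_je_j-\epsilon_0\|\cdot\|^2$ with $\epsilon_0$ small. $\square$

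### 3.2 Second Differences over Plates

Both negative results use the same test. Let $n\ge2$. A *plate* $T$ is an affine bijection $A_T:\mathbb R^{n-1}\times\mathbb R\to\mathbb R^n$. Its *slab* is the image of $\{(\xi,t):\|\xi\|\le1,\ |t|\le1\}$, and its *step* is $\tau_T:=\|A_T(0,1)-A_T(0,0)\|$. With $\chi(\xi):=\max\{1-\|\xi\|,0\}^2$, define

$$\Lambda_T(g):=\int\chi(\xi)\big[g(A_T(\xi,1))+g(A_T(\xi,-1))-2g(A_T(\xi,0))\big]\,d\xi .$$

Then $\Lambda_T(g)\ge0$ if $g$ is convex, and $|\Lambda_T(f)|\lesssim L\tau_T^2$ if $f$ is $L$-smooth.

Let $\Lambda$ be a finite sum of such functionals, with slabs in $D$, and let $h$ satisfy (A1). With $m:=\|h\|_D$ we have $h=m-\int_{-m}^m\mathbf 1_{S_\lambda(h)}\,d\lambda$, and $\Lambda$ annihilates constants. Therefore, for $\kappa\ge0$,

$$\Lambda(\mathbf 1_{S_\lambda(h)})\le\kappa\ \text{ for all }\lambda\quad\Longrightarrow\quad\Lambda(h)\ge-2\kappa\|h\|_D. \tag{3.1}$$

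For a bounded convex set $K$, let $b_T(K)$ be the least $b\ge1$ for which

$$A_T^{-1}(K)\subseteq\{t\ge-b(1+\|\xi\|)\}\quad\text{or}\quad A_T^{-1}(K)\subseteq\{t\le b(1+\|\xi\|)\}. \tag{3.2}$$

If $K$ meets the slab, a small value of $b_T(K)$ means that $K$ is almost tangent to the plate.

**Lemma 3.3.** *Let $K$ be bounded and convex with $\Lambda_T(\mathbf 1_K)>0$. Then the following assertions hold:*

*(a) $K$ meets the slab of $T$, and $\Lambda_T(\mathbf 1_K)\lesssim b_T(K)^{-2}$.*

*(b) Let $w\ge1$, and let $\varphi$ be affine with $|\varphi(\xi)|\le w$ for $\|\xi\|\le4$. If $b_T(K)>6w$, then the boundary of the convex set $K_0:=\{\xi:A_T(\xi,\varphi(\xi))\in K\}$ meets $\{\|\xi\|\le4\}$.*

*Proof.* We may assume that $A_T$ is the identity. Put $m(t):=\int\chi(\xi)\mathbf 1_K(\xi,t)\,d\xi$, so that $\Lambda_T(\mathbf 1_K)=m(1)+m(-1)-2m(0)$.

(a): Since $m(1)+m(-1)>0$, the number
$$\epsilon:=\sup\{1-\|\xi\|:(\xi,t)\in K,\ |t|\le1\}$$
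is positive. We have $m\lesssim\epsilon^2$ on $[-1,1]$. Choose $p_0=(\xi_0,t_0)\in K$ with $|t_0|\le1$ and $1-\|\xi_0\|\ge\epsilon/2$; this point lies in the slab.

Let $K':=K\cap\{\|\xi\|<1\}$, let $I$ be its projection on the $t$-axis, and set
$$d:=\max\{2,\min\{\sup I,-\inf I\}\}.$$
By symmetry we may assume that $t\ge-d$ on $K'$. Given $p=(\xi,t)\in K$, take $\mu:=\epsilon/(4(1+\|\xi\|))$. Then $(1-\mu)p_0+\mu p\in K'$, and so $t\ge-(d+1)/\mu$. Hence $b_T(K)\le6d/\epsilon$, and it suffices to prove that $\Lambda_T(\mathbf 1_K)\lesssim\epsilon^2/d^2$.

This is clear if $d=2$. If $d>2$, then $]-d,d[\,\subseteq I$. Apply (P1) to the convex set
$$\{(\xi,u,t):(\xi,t)\in K',\ u\in[0,1-\|\xi\|]^2\}.$$
It shows that $r:=m^{1/(n+1)}$ is concave on $I$. Since $r\ge0$, a supergradient $\sigma$ of $r$ at $0$ satisfies $|\sigma|\le r(0)/d$. Therefore

$$\Lambda_T(\mathbf 1_K)\le(r(0)+\sigma)^{n+1}+(r(0)-\sigma)^{n+1}-2r(0)^{n+1}\lesssim\frac{m(0)}{d^2}\lesssim\frac{\epsilon^2}{d^2}.$$

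(b): There are points $(\xi^\pm,t^\pm)\in K$ with $\pm t^\pm>6w(1+\|\xi^\pm\|)$. Contract them toward $p_0$ by the factors $1/(1+\|\xi^\pm\|)$. This gives points $p^\pm\in K$ at which $\|\xi\|\le2$ and $\pm(t-\varphi(\xi))\ge4w$. The segment $[p^-,p^+]$ crosses the graph of $\varphi$, so $K_0$ meets $\{\|\xi\|\le2\}$.

On the slab we have $|t-\varphi(\xi)|\le2w$. Thus every point of the slab has the form $\mu p^\pm+(1-\mu)(\xi',\varphi(\xi'))$ with $0\le\mu\le\frac12$ and $\|\xi'\|\le4$. If $K_0$ contained $\{\|\xi\|\le4\}$, then $K$ would contain the slab, and $\Lambda_T(\mathbf 1_K)=0$. So $K_0$ meets this ball without containing it, and the result follows. $\square$

### 3.3 Finitely Many Terms

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,+\infty[\,\to[0,+\infty[$ with $\omega(0)=0$.

**Theorem 3.2.** *Let $n\ge2$ and let $\omega$ be a modulus with $\omega(r)/r\to+\infty$ as $r\downarrow0$. There is a convex function $f_c\in C^1(\mathbb R^n)$ with $\|\nabla f_c(x)-\nabla f_c(y)\|\le\omega(\|x-y\|)$ for all $x,y$, such that $-f_c$ has no splitting with finitely many terms.*

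*Proof.* Let $\Theta$ be a countably infinite set of pairwise nonparallel unit vectors, and let $(\theta_j,t_j)_{j\ge1}$ enumerate $\Theta\times(\mathbb Q\cap[-1,1])$. Put

$$\psi(t):=\int_0^{|t|}\omega(r)\,dr,\qquad f_c(x):=\sum_{j\ge1}2^{-j-1}\psi(\langle\theta_j,x\rangle-t_j).$$

The function $\psi$ is convex and $|\psi'(t)-\psi'(t')|\le2\omega(|t-t'|)$, so $f_c$ has the stated regularity. Suppose that $-f_c=f+h_1+\dots+h_k$ is a splitting.

We first find a ball in which one direction is transversal to all sublevel sets. Take $k+1$ vectors of $\Theta$ and their opposites. Choose $\beta\in\,]0,1[$ so that any two of these $2k+2$ vectors are more than $2\beta$ apart. For each such vector $\theta$, let $E_i(\theta)$ be the set of points $p$ for which some set $K=\operatorname{cl}S_\lambda(h_i)$ satisfies

$$p\in K,\qquad\langle\theta,x-p\rangle\le\beta\|x-p\|\quad\forall\,x\in K .$$

After shrinking a ball finitely many times, we obtain an open ball $U\subseteq D$ in which each $E_i(\theta)$ is either dense or empty.

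Let $p\in E_i(\theta)$ and $p'\in E_i(\theta')$ be distinct, and let $e:=(p'-p)/\|p'-p\|$. Sublevel sets are nested, so $\langle\theta,e\rangle\le\beta$ or $\langle-\theta',e\rangle\le\beta$. This is the usual quasimonotonicity of normals to sublevel sets (cf. [4]). If $\theta\ne\theta'$, both inequalities fail for $e$ near $(\theta-\theta')/\|\theta-\theta'\|$. Thus, for each $i$, at most one of the sets $E_i(\theta)$ is dense in $U$. It follows that some $\theta\in\Theta$ satisfies $E_i(\pm\theta)\cap U=\emptyset$ for all $i$.

Choose $\bar p$ and $s>0$ with $B(\bar p,4s)\subseteq U$ and $\langle\theta,\bar p\rangle\in\mathbb Q$. Let $O$ be a linear isometry of $\mathbb R^{n-1}$ onto $\theta^\perp$. For $0<\tau\le\beta s/2$, consider the plate $A_T(\xi,t):=\bar p+sO\xi+t\tau\theta$.

Let $K=S_\lambda(h_i)$ satisfy $\Lambda_T(\mathbf 1_K)>0$, and take $p\in K$ in the slab. Let $p^*$ maximize the concave function $\langle\theta,x\rangle-\beta\|x-p\|$ over $\{x\in\operatorname{cl}K:\|x-p\|\le s\}$. If $\|p^*-p\|<s$, then $p^*$ maximizes it over all of $\operatorname{cl}K$. The triangle inequality then gives $p^*\in E_i(\theta)\cap U$, which is impossible.

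Hence $\|p^*-p\|=s$ and $\langle\theta,p^*-p\rangle\ge\beta s$. In the coordinates of the plate, $p^*$ has $\|\xi\|\le2$ and $t\ge\beta s/(2\tau)$. The same argument applies to $-\theta$, so $b_T(K)\ge\beta s/(6\tau)$.

By Lemma 3.3(a) and (3.1),
$$\Lambda_T(f_c)=-\Lambda_T(f)-\sum_{i=1}^k\Lambda_T(h_i)=O(\tau^2)\quad\text{as }\tau\downarrow0,$$
where we also used $\Lambda_T(f_c)\ge0$. However, the term of $f_c$ with $(\theta_j,t_j)=(\theta,\langle\theta,\bar p\rangle)$ contributes a fixed positive multiple of $2\psi(\tau)\ge\tau\omega(\tau)$, and all the other terms contribute nonnegative amounts. This contradicts $\omega(\tau)/\tau\to+\infty$. $\square$

### 3.4 Dimension Three and Higher

We now state our main result.

**Theorem 3.3.** *Let $n\ge3$. There is a convex function $f_c\in C^1(\mathbb R^n)$, whose gradient is Hölder continuous of exponent $1/30$ on bounded sets, such that $-f_c$ has no splitting.*

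*More precisely, there are $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, assumptions (Ai) with $i=1,2,3$ hold, and $\|f_c+f+\sum_ih_i\|_D\le\varepsilon$, then*

$$L+\sum_i\|h_i\|_D\ge c\,\varepsilon^{-1/200}. \tag{3.3}$$

For every large integer $M$ we construct a family of plates in $\mathbb R^3$. The sum $\Lambda$ of their functionals will be at least of order $\sqrt M$ on a suitable convex function, and at most polylogarithmic in $M$ on the characteristic function of any convex set. Implicit constants do not depend on $M$.

**The plates.** Write points as $(x,y)\in\mathbb R^2\times\mathbb R$, and let $[c,x]:=c_1x_2-c_2x_1$. Set

$$\rho_0:=2,\quad\rho_j:=M^{-j-2}\ \ (1\le j\le38),\quad\delta:=\rho_1=M^{-3},\quad s:=\rho_{38}=M^{-40},$$

$$\tau:=\sqrt M\,s^2,\qquad w_0:=\delta,\quad w_1:=\delta^2,\quad w_j:=M\rho_j^2\ \ (2\le j\le38).$$

The $w_j$ decrease. Moreover, for $j\ge1$,

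$$\rho_j^2\le w_j,\qquad\rho_{j-1}\rho_j\lesssim w_{j-1}\le\rho_j^2/\delta. \tag{3.4}$$

We build a tree whose nodes $Q$ have centers $c_Q\in\mathbb R^2$. The root has level $0$ and center $0$. A node $P$ of level $j-1$ has one child for each point of $c_P+10\rho_j\mathbb Z^2$ within distance $\rho_{j-1}/2$ of $c_P$. The leaves are the nodes of level $38$.

Centers of level $j$ are at least $10\rho_j$ apart. A child $Q$ of $P$ satisfies $B(c_Q,4\rho_j)\subseteq B(c_P,\rho_{j-1})$. A node of level $j$ has $\asymp(\rho_j/s)^2$ leaves below it, all centered within $\rho_j$ of its center.

Attach to the root the affine function $0$. To a child $Q$ of $P$, of level $j$, attach

$$\ell_Q(x):=\ell_P(c_Q)+U_Q+[c_Q,x],$$

where $U_Q\in[0,w_{j-1}]$ will be chosen below. The graph of $\ell_Q$ is the contact plane at its point above $c_Q$. We have

$$\ell_Q(x)-\ell_P(x)=U_Q+[c_Q-c_P,x-c_Q]. \tag{3.5}$$

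By (3.4), this is $O(w_{j-1})$ on $B(c_Q,4\rho_j)$. Consequently, for a leaf $V$ below a node $Q$ of level $j\ge0$,

$$|\ell_V-\ell_Q|\lesssim w_j\quad\text{on }\operatorname{cl}B(c_V,4s). \tag{3.6}$$

For each leaf $V$ and each integer $i$ with $0\le i<1/\delta$, define a plate $T=(V,i)$ by

$$c_T:=c_V,\qquad\ell_T:=\ell_V+i\delta,\qquad A_T(\xi,t):=\big(c_T+s\xi,\ \ell_T(c_T+s\xi)+\tau t\big).$$

There are $N\asymp s^{-2}\delta^{-1}=M^{83}$ plates. They have step $\tau$, and their slabs lie in $3D$. Put $\Lambda:=\sum_T\Lambda_T$.

**Lemma 3.4.** *For every choice of the $U_Q$, there is a convex function $f_M=g_M+C_0\|\cdot\|^2$ on $\mathbb R^3$ with $\Lambda(f_M)\gtrsim\sqrt M$. Here $C_0$ is an absolute constant and $g_M$ is smooth. The supremum norms of $g_M$ and $\nabla g_M$, and the $\frac1{30}$-Hölder constant of $\nabla g_M$, are $\lesssim1$.*

*Proof.* For $Q$ of level $j\ge1$, let $\zeta_Q$ be a translated and dilated copy of a fixed smooth cutoff, equal to $1$ on $B(c_Q,2\rho_j)$ and supported in $B(c_Q,4\rho_j)$. Denoting the parent of $Q$ by $P(Q)$, put

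$$\phi:=\sum_{Q\ne\text{root}}\zeta_Q\,(\ell_Q-\ell_{P(Q)}).$$

The supports at each level are disjoint, and $\phi=\ell_V$ on $B(c_V,2s)$ for every leaf $V$. By (3.4) and (3.5), a term of level $j$ has gradient $\lesssim w_{j-1}/\rho_j\le1$ and Hessian $\lesssim w_{j-1}/\rho_j^2\le1/\delta$. Hence $\|\nabla\phi\|\lesssim1$ and $\|\nabla^2\phi\|\lesssim1/\delta$.

Let $W$ be the $1$-periodic function that equals $t(1-t)$ on $[0,1]$, and define

$$g(x,y):=\delta^2\,W\big((y-\phi(x))/\delta\big).$$

Then $|g|\le\delta^2$, and $g$ has Lipschitz constant $\lesssim\delta$. Near any point, $g$ is the maximum of two functions of the form $(y-\phi-i\delta)((i+1)\delta-y+\phi)$ with $|y-\phi-i\delta|\le2\delta$. Their Hessians are $\lesssim1$. So $g+C_0\|\cdot\|^2$ is convex for some absolute $C_0\ge1$.

Let $g_M$ be the mollification of $g$ with radius $\tau/4$. Then $f_M$ is convex, $\|\nabla g_M\|\lesssim\delta$ and $\|\nabla^2g_M\|\lesssim\delta/\tau$. The Hölder constant of $\nabla g_M$ is therefore $\lesssim\delta\tau^{-1/30}\le1$.

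For $x\in B(c_T,2s)$ and $|t|\le\delta$, we have $g(x,\ell_T(x)+t)=\delta|t|-t^2$. If $|t|\le\tau/2$, the second difference of this function of $t$ with step $\tau$ is at least $\delta\tau-2\tau^2$. The mollification moves $t$ by at most $\tau/2$, and the quadratic term adds $2C_0\tau^2$. Thus $\Lambda_T(f_M)\gtrsim\delta\tau$ for every plate, and $\Lambda(f_M)\gtrsim N\delta\tau\asymp\sqrt M$. $\square$

To bound $\Lambda$ on convex sets, we must show that few plates can be almost tangent to the same set. For plates $T,T',T''$ with centers $c,c',c''$, let $z(T,T'):=\ell_{T'}(c')-\ell_T(c')$. Direct computation gives

$$z(T,T')=-z(T',T),\qquad\ell_{T'}(x)-\ell_T(x)=z(T,T')+[c'-c,x-c'], \tag{3.7}$$

$$z(T,T')+z(T',T'')+z(T'',T)=-[c'-c,c''-c]. \tag{3.8}$$

The antisymmetry in (3.7) is the reason for using the contact structure. If the center of one plate lies above the plane of another, then the center of the second lies equally far below the plane of the first.

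Call a set of plates a *$\beta$-clique* if $|z(T,T')|\le3\beta\|c_T-c_{T'}\|$ for any two of its members. Distinct members of a clique have distinct leaves.

**Lemma 3.5.** *The $U_Q$ can be chosen so that, whenever $l\ge0$ is an integer and $\beta:=2^l\tau/s\le2\delta^2$, every $\beta$-clique has $\lesssim4^l(\log M)^{38}$ members.*

*Proof.* Take the $U_Q$ independent and uniformly distributed in their intervals. Let $\mathcal C$ be a $\beta$-clique and let $P$ be a node of level $j-1$. Call a child of $P$ *occupied* if some member of $\mathcal C$ has its leaf at or below that child. We claim that, with positive probability, for all $\beta$, $\mathcal C$ and $P$, the number of occupied children is

$$\lesssim\Big(1+\frac{\beta^2}{M\rho_j^2}\Big)\log M. \tag{3.9}$$

We may assume that at least two members of $\mathcal C$ lie below $P$. Choose two of them, $T$ and $T'$, whose centers $c,c'$ are farthest apart. Let $V,V'$ be their leaves and let $\mathcal L$ be the line through $c$ and $c'$. By (3.8), the center $c''$ of any member $T''$ below $P$ is within $9\beta$ of $\mathcal L$.

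Let $Q$ be the child of $P$ occupied by $T''$, and let $\bar c_Q$ be the orthogonal projection of $c_Q$ on $\mathcal L$. Then

$$\operatorname{dist}(c_Q,\mathcal L)\le9\beta+\rho_j. \tag{3.10}$$

By the clique condition and (3.6), the number $(\ell_Q-\ell_V)(c'')$ is within $O(\beta\rho_{j-1}+w_j)$ of $\delta\mathbb Z$. Moving from $\bar c_Q$ to $c''$ changes $\ell_Q-\ell_V$ by $[c_Q-c,\,c''-\bar c_Q]$. In coordinates along and across $\mathcal L$, these two vectors are
$$\big(O(\rho_{j-1}),\,O(\beta+\rho_j)\big)\quad\text{and}\quad\big(O(\rho_j),\,O(\beta)\big).$$
The change is thus $O(\beta\rho_{j-1}+\rho_j^2)$. Hence, for an absolute constant $C_1$,

$$\operatorname{dist}\big((\ell_Q-\ell_V)(\bar c_Q),\,\delta\mathbb Z\big)\le C_1(\beta\rho_{j-1}+w_j). \tag{3.11}$$

Conditions (3.10) and (3.11) depend on $\mathcal C$ only through $V$ and $V'$. Fix $(V,V',P,\beta)$, and condition on the variables attached to $V$ and its ancestors. This determines $\ell_V$ and $\ell_P$. Apart from the child on the path to $V$, the events (3.11) for the children $Q$ of $P$ are then independent. Since $w_{j-1}\le\delta$, each has probability $\lesssim(\beta\rho_{j-1}+w_j)/w_{j-1}$.

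The number of children satisfying (3.10) is $\lesssim(\rho_{j-1}/\rho_j)(1+\beta/\rho_j)$. So the conditional expectation of the number of these other children satisfying both conditions is

$$\lesssim\frac{\rho_{j-1}}{\rho_j}\Big(1+\frac\beta{\rho_j}\Big)\frac{\beta\rho_{j-1}+w_j}{w_{j-1}} .$$

We evaluate this quantity in three cases, using $\beta\le2\delta^2$ in the first two:

- for $j=1$, it is $\lesssim\delta^{-1}\cdot\delta^2/\delta=1$;
- for $j=2$, it is $\lesssim M\cdot M^{-7}/M^{-6}=1$;
- for $j\ge3$, it equals $(1+\beta/\rho_j)^2/M$.

There are at most $M^{200}$ quadruples $(V,V',P,\beta)$. Applying (P3) with $t=201\log M$ and a union bound proves the claim.

Fix a choice for which (3.9) holds. Let $j\ge1$ be the first level with $\sqrt M\rho_j\le\beta$; it exists because $\beta\ge\tau/s=\sqrt Ms$. At all earlier levels, the bound (3.9) is $O(\log M)$. Hence the clique occupies $\lesssim(\log M)^{38}\beta^2/(M\rho_j^2)$ nodes of level $j$. Each has $\lesssim(\rho_j/s)^2$ leaves, and $\beta^2/(Ms^2)=4^l$. $\square$

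From now on, the $U_Q$ are chosen as in Lemma 3.5.

**Proposition 3.2.** *Every bounded convex set $K\subseteq\mathbb R^3$ satisfies $\Lambda(\mathbf 1_K)\lesssim(\log M)^{39}$.*

*Proof.* We need only consider plates with $\Lambda_T(\mathbf 1_K)>0$. Write $b_T:=b_T(K)$. We distinguish two cases.

(i): $b_T\le\delta^2s/\tau$. Group these plates by the least integer $l\ge0$ with $b_T\le2^l$, and by which inclusion in (3.2) holds. There are $O(\log M)$ groups. We show that each is a $\beta$-clique for $\beta:=2^l\tau/s\le2\delta^2$.

We treat the first inclusion, the second being symmetric. It implies that

$$y\ge\ell_T(x)-\beta(s+\|x-c_T\|)\qquad\forall\,(x,y)\in K .$$

Let $T\ne T'$ belong to the group, and put $r:=\|c_T-c_{T'}\|$. Apply the last inequality at a point of $K$ in the slab of $T'$. Using (3.7), $\tau\le\beta s$ and $s\le\beta$, we obtain

$$z(T,T')\ge-\tau-\beta(2s+r)-sr\ge-3\beta s-2\beta r .$$

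Exchanging $T$ and $T'$ gives $|z(T,T')|\le3\beta s+2\beta r$. If the two plates had the same leaf, we would get $\delta\le3\beta s$, which is false. So $r\ge10s$ and $|z(T,T')|\le3\beta r$, as required.

By Lemma 3.5, the group has $\lesssim4^l(\log M)^{38}$ members. By Lemma 3.3(a), each contributes $\lesssim4^{-l}$. The total contribution of case (i) is therefore $\lesssim(\log M)^{39}$.

(ii): $b_T>\delta^2s/\tau=M^{-46}/\tau$. Write $T=(V,i)$, and let $Q$ be the ancestor of $V$ of level $22$. Here $\rho_{22}=M^{-24}$ and $w_{22}=M^{-47}$. In view of (3.6), Lemma 3.3(b) applies for large $M$ with

$$\varphi(\xi):=(\ell_Q-\ell_V)(c_V+s\xi)/\tau,\qquad w\asymp M^{-47}/\tau .$$

It shows that $c_V$ is within $4s$ of the boundary of the planar convex set
$$K_{Q,i}:=\{x:(x,\ell_Q(x)+i\delta)\in K\}.$$

The part of this boundary inside $B(c_Q,2\rho_{22})$ lies on a convex curve of length $\lesssim\rho_{22}$. Since the leaf centers are $10s$ apart, each pair $(Q,i)$ accounts for $\lesssim\rho_{22}/s$ plates. There are $\lesssim\rho_{22}^{-2}\delta^{-1}$ such pairs. By Lemma 3.3(a), the total contribution of case (ii) is

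$$\lesssim\Big(\frac{\tau}{\delta^2s}\Big)^2\frac1{\delta\rho_{22}\,s}=\frac{Ms}{\delta^5\rho_{22}}=1.\qquad\square$$

*Proof of Theorem 3.3.* It suffices to treat $n=3$. For larger $n$, let $f_c$ depend only on the first three variables, and restrict all functions to that subspace. After a dilation, we may also replace $D$ by $3D$.

For $k_0$ large, put

$$f_c:=\sum_{k\ge k_0}k^{-2}f_{2^k}.$$

By Lemma 3.4, this function is convex and has the stated regularity. Let $M=2^k$ with $k\ge k_0$, and let $\Lambda$ be the corresponding functional. Since $\Lambda$ is nonnegative on convex functions,

$$\Lambda(f_c)\gtrsim\sqrt M/(\log M)^2. \tag{3.12}$$

Suppose that $|f_c+f+\sum_ih_i|\le\varepsilon$ on the ball, and put $S:=L+\sum_i\|h_i\|_D$. We have $|\Lambda(f)|\lesssim LN\tau^2\lesssim L$. By (A3), $\Lambda$ can be applied to the series term by term. Proposition 3.2, (3.1) and (3.12) now give

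$$\frac{\sqrt M}{(\log M)^2}\lesssim S(\log M)^{39}+M^{83}\varepsilon .$$

For $\varepsilon=0$, this fails as $M\to+\infty$, so there is no splitting. For small $\varepsilon>0$, choose $M=2^k$ with $M\le\varepsilon^{-1/83}<2M$. Then $S\gtrsim\sqrt M/(\log M)^{41}$, which implies (3.3). $\square$

## 4 Applications

### 4.1 DC Programming

Our first consequence is that the smoothness hypothesis in [10, Remark 3.1] is optimal in terms of the modulus of continuity of the gradient.

**Corollary 4.1.** *Let $n\ge2$ and let $\omega$ be a modulus. The following assertions are equivalent:*

*(a) Every function (1.1) such that $\nabla f_c$ has modulus of continuity $\omega$ has a strong splitting with one term.*

*(b) Every such function has a splitting with finitely many terms.*

*(c) $\omega(r)=O(r)$ as $r\downarrow0$.*

*Proof.* Clearly (a) implies (b). The quotient $\omega(r)/r$ is nonincreasing, so (b) implies (c) by Theorem 3.2. Under (c), $\nabla f_c$ is Lipschitz. As in [10], take $h:=h_c+\|\cdot\|^2$ and $f:=-f_c-\|\cdot\|^2$. $\square$

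### 4.2 Expected Losses and Discrepancy

In stochastic programming one minimizes an expectation $\mathbb E[h(\cdot,\xi)]$. Our results determine the dimensions in which every DC problem can be modeled with quasiconvex sample losses.

**Corollary 4.2.** *If $n\le2$, every DC function can be written on $D$ as $f+\mathbb E[h(\cdot,\xi)]$, where $f$ satisfies (A2) and the functions $h(\cdot,\xi)$ are uniformly bounded and strongly quasiconvex, with moduli depending on $\xi$. If $n\ge3$, this fails for some concave function, even when $h$ is only required to be jointly measurable, bounded and quasiconvex in its first argument.*

*Proof.* For $n\le2$, take a strong splitting. Choose the index $i$ with probability $\pi_i$ proportional to $\|h_i\|_D$, and use the loss $h_i/\pi_i$. For $n\ge3$, the proof of Theorem 3.3 applies with Fubini's theorem in place of termwise summation. $\square$

The dual statement is a one-sided inequality of Koksma–Hlawka type. For Borel probability measures $\mu,\nu$ on $D$, put

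$$\Delta(\mu,\nu):=\sup\{\mu(K)-\nu(K):K\subseteq D\text{ closed and convex}\}.$$

**Corollary 4.3.** *If $n=2$ and $f_c$ is convex and $G$-Lipschitz on $B(0,2)$, then*

$$\int f_c\,d\mu-\int f_c\,d\nu\lesssim G\,\Delta(\mu,\nu)\qquad\text{for all }\mu,\nu .$$

*If $n\ge3$, there is a convex $f_c:\mathbb R^n\to\mathbb R$ for which no inequality of this form holds, whatever the constant.*

*Proof.* For $n=2$, apply Theorem 3.1 with $h_c=0$. The argument for (3.1) gives $\int h_i\,d(\mu-\nu)\ge-2\|h_i\|_D\,\Delta(\mu,\nu)$. Sum over $i$ and let $\eta\downarrow0$.

For $n\ge3$, the dilated functional $\Lambda$ is integration against a positive multiple of a difference $\mu-\nu$ of probability measures. Compare (3.12) with Proposition 3.2 as $M\to+\infty$. $\square$

## 5 Conclusions

We determined how far strongly quasiconvex terms can absorb the nonsmooth concave part of a DC function on a ball. One term is enough on the line. In the plane, a series with summable norms is always enough and is sometimes necessary. From dimension three on, no such series works in general.

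We did not optimize the exponents $1/30$ and $1/200$. It remains open whether, in $\mathbb R^3$, every concave function whose gradient has Hölder exponent close enough to $1$ admits a splitting. We also do not know whether the planar series can be chosen with summable Lipschitz constants.
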